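# Duality in Generalized Linear-Quadratic Stochastic Control with Non-Nested Information on General Probability Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite probability space, the duality theorem of Rockafellar and Wets for generalized linear-quadratic control needs no constraint qualification and no relation among the information fields. Its equality of optimal values is extended here to arbitrary probability spaces, for two classes of non-nested information. The data and primal controls are bounded, the dual controls are integrable, and the matrices defining the constraints and penalty functions are nonrandom. For fields generated by subsets of finitely many independent sources, the patterns of subsets that always exclude a duality gap are determined exactly. For pathwise constraints, with the trivial and complete fields available, they are the β-acyclic patterns. When all matrices are nonrandom and constraints may involve conditional expectations, they are the hierarchical patterns. Optimal controls need not exist, but decomposed optimality conditions hold in a limiting form.

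**Keywords:** discrete-time stochastic control, linear-quadratic programming, duality gap, non-nested information, conditional expectation constraints, acyclic hypergraphs.

## 1. Introduction

Rockafellar and Wets [1] introduced a dual pair of stochastic control problems with polyhedral constraints and piecewise linear-quadratic costs. Their main result [1, Theorem 4.2] says that if one optimal value is finite, or both problems are feasible, then the values agree and are attained. The information fields are arbitrary, so decision makers may forget, or may observe different things. The probability space, however, must be finite.

For general distributions, duality theory has mostly assumed an increasing sequence of fields, from the early work [2], [3] onward. Pennanen and Perkkiö exclude a gap under a lower bound and the condition that a certain recession cone is a linear space [4], [5]. They obtain dual solutions from an interiority condition together with an extension of relatively complete recourse [6]. For team problems, Evstigneev, Vanaei and Zhitlukhin [7] obtain multipliers under Slater conditions and a recourse condition. These theorems allow more general convex data than ours and yield optimal solutions. Each relies on a qualification of a kind absent from [1].

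We ask which information structures make such qualifications unnecessary. We work with bounded data, controls in $L^\infty$, dual controls in $L^1$, and nonrandom matrices in the constraints and penalty functions. Theorem 4.2 shows that the optimal values agree, unless both problems are infeasible, in two situations. In the first, constraints hold along every path, and the fields can be eliminated one at a time by interpolation. Controllers with sliding windows of memory over independent disturbances are an example. In the second, all matrices are nonrandom, constraints may involve conditional expectations, and the fields form a tree under conditional independence. Corollary 4.3 adds an arbitrary finite information structure, so that the equality of values in [1] becomes a special case. Theorem 5.1 shows that, for patterns of independent sources, neither condition can be weakened. Attainment of the optimal values does not carry over.

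Several ingredients have antecedents. The scalar inequality $a(\xi_1)+b(\xi_2)\ge h(\xi_1,\xi_2)$, imposed almost everywhere, is studied by Vershik, Zatitskiy and Petrov [8], including its duality and its behavior under weak limits. A weaker acyclicity condition governs Vorob'ev's theorem on marginals [9]. One of our counterexamples adapts a device of Gladkov, Kolesnikov and Zimin [10, Remark 2.10]. The two classes of patterns are familiar in database theory [11], [12]. Sign-compatible decompositions go back to [13], and they give bounds independent of the number of scenarios in [14]. Convex combinations serve in place of compactness, as in [4].

## 2. Linear-Quadratic Programming in Function Spaces.

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space. A *field* is a sub-σ-field containing the null sets, and *constant* means nonrandom. Inequalities are componentwise and hold almost surely. We write $L^p(\mathcal G)$ for $\mathcal G$-measurable random vectors of the appropriate dimension, $|\cdot|$ for the Euclidean norm, and $*$ for transposition.

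Two facts about a matrix $M$ will be used repeatedly. By the Farkas lemma there is a matrix $R$ such that

$$Mx\ge h\text{ is solvable}\iff Rh\le 0. \tag{2.1}$$

By Hoffman's theorem [15], when the system is solvable, the solution $\hat x$ nearest to a given $x$ satisfies

$$|\hat x-x|\le \text{const}\,|(h-Mx)^+|, \tag{2.2}$$

with a constant depending only on $M$. The point $\hat x$ is continuous in $(x,h)$, so taking nearest or least-norm solutions preserves measurability. Equations count as pairs of inequalities.

A sequence *converges boundedly* if it is bounded in $L^\infty$ and converges in probability. To *average* a sequence is to replace its $\nu$th term by a finite convex combination of terms of index at least $\nu$, using the same weights for all accompanying sequences. Averaging preserves linear relations, norm bounds, norm convergence and bounded convergence. Two successive averagings amount to one. By weak compactness and Mazur's lemma, a bounded sequence in $L^2$ can be averaged to converge in $L^2$. Hence a bounded sequence in $L^\infty$ can be averaged to converge boundedly.

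As in [1], for a nonempty polyhedron $V$ and a symmetric positive semidefinite matrix $Q$, put

$$\rho_{V,Q}(r)=\sup_{v\in V}\{r\cdot v-\tfrac12 v\cdot Qv\}.$$

We need the following form of ordinary quadratic programming duality.

**Proposition 2.1.** *Fix $Q$ and $G$, and write the polyhedral cone $\{Q^{1/2}w-G^*z\mid z\ge0\}$ as $\{r\mid Hr\le0\}$. If $V=\{v\mid Gv\ge\gamma\}$ is nonempty, then $\rho_{V,Q}(r)$ is finite exactly when $Hr\le0$, and in that case*

$$\rho_{V,Q}(r)=\min\{\tfrac12|w|^2-\gamma\cdot z\mid Q^{1/2}w-G^*z=r,\ z\ge0\}. \tag{2.3}$$

*A minimizer can be chosen as a Borel function of $(r,\gamma)$, with norm at most $\mathrm{const}\,(|r|+|\gamma|)$.*

**Proof.** For $v\in V$ and $(w,z)$ admissible in (2.3),

$$r\cdot v-\tfrac12v\cdot Qv=w\cdot Q^{1/2}v-\tfrac12|Q^{1/2}v|^2-z\cdot Gv\le\tfrac12|w|^2-\gamma\cdot z.$$

If $\rho_{V,Q}(r)$ is finite, the supremum is attained, since a quadratic function bounded above on a polyhedron has a maximum there [16]. The Kuhn–Tucker system

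$$Qv-G^*z=r,\qquad Gv\ge\gamma,\qquad z\ge0,\qquad z\cdot(Gv-\gamma)=0$$

is then solvable, and any solution gives equality above with $w=Q^{1/2}v$. Complementarity splits this system into finitely many linear systems with fixed matrices and right sides linear in $(r,\gamma)$. Take the least-norm solution of the first solvable one and apply (2.2). □

Now let $\mathcal X$ and $\mathcal Z$ be finite products of spaces $L^\infty(\mathcal G)$, with possibly different fields. Let $\zeta\mapsto\mathcal S(\zeta)\subset\mathcal X$ be a multifunction on $\mathcal Z$ with convex graph. Call $\mathcal S$ *repairable* if the following holds whenever $X^\nu\in\mathcal S(\zeta^\nu)$ and $\zeta^\nu\to\zeta$ boundedly. After averaging, there are $\hat X^\nu\in\mathcal S(\zeta)$ such that $\hat X^\nu-X^\nu\to0$ in $L^1$, and also in $L^2$ in each scalar coordinate in which the original sequence was $L^2$-bounded.

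The sequence $X^\nu$ itself may be unbounded. This is what lets us dispense with recession conditions.

**Theorem 2.2.** *Let $\Phi(X)=\ell(X)+\frac12\|LX\|_2^2$, where $\ell$ is affine and $L^1$-continuous and $L$ selects some coordinates of $X$. Suppose $\mathcal S$ is repairable and*

$$\varphi(\zeta)=\inf\{\Phi(X)\mid X\in\mathcal S(\zeta)\}$$

*is finite somewhere. Then $\varphi=\varphi^{**}$ in the pairing of $L^\infty$ with $L^1$.*

**Proof.** Suppose $\zeta^\nu\to\zeta$ boundedly, $X^\nu\in\mathcal S(\zeta^\nu)$ and $\Phi(X^\nu)\le\alpha$. If $LX^\nu$ is bounded in $L^2$, averaging preserves both bounds, and the repairs satisfy $\Phi(\hat X^\nu)-\Phi(X^\nu)\to0$. Hence $\varphi(\zeta)\le\alpha$.

We claim that $LX^\nu$ must be bounded in $L^2$. Choose $\zeta^0$ with $\varphi(\zeta^0)$ finite, and $X^0\in\mathcal S(\zeta^0)$. If $t_\nu=\|L(X^\nu-X^0)\|_2\to\infty$ along a subsequence, put $\theta_\nu=1/t_\nu$ and $Y^\nu=(1-\theta_\nu)X^0+\theta_\nu X^\nu$. Then $LY^\nu$ is bounded in $L^2$, and the corresponding parameters converge boundedly to $\zeta^0$. Moreover

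$$\Phi(Y^\nu)=(1-\theta_\nu)\Phi(X^0)+\theta_\nu\Phi(X^\nu)-\tfrac12(1-\theta_\nu)t_\nu\to-\infty.$$

The first paragraph gives $\varphi(\zeta^0)=-\infty$, a contradiction.

The convex level sets of $\varphi$ are therefore closed under bounded convergence. Their intersections with closed balls of $\mathcal Z$ are closed in $L^2$, hence weakly closed there, hence weak* closed in $\mathcal Z$. By the Krein–Šmulian theorem, $\varphi$ is weak* lower semicontinuous. Being convex and finite somewhere, it is proper, and the biconjugate theorem applies. □

## 3. Information Structures.

We first treat systems imposed along every path,

$$\sum_{j=1}^N M_ju_j\ge h,\qquad u_j\in L^\infty(\mathcal H_j), \tag{3.1}$$

where the $M_j$ are constant and $h\in L^\infty(\mathcal F)$.

A *reduction* of the list $(\mathcal H_1,\dots,\mathcal H_N)$ replaces one entry $\mathcal H_j$ by a field $\mathcal W\subset\mathcal H_j$, provided there is a field $\mathcal K$ with these properties:

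(i) Every entry is contained in $\mathcal H_j$ or in $\mathcal K$.

(ii) If $a\in L^\infty(\mathcal H_j)$, $b\in L^\infty(\mathcal K)$ and $a\le b$, then $a\le m\le b$ for some $m\in L^\infty(\mathcal W)$.

The list is *reducible* if finitely many reductions make every entry trivial.

**Theorem 3.1.** *Let the list be reducible. Suppose $u^\nu$ solves (3.1) with right side $h^\nu$, and $h^\nu\to h$ boundedly. After averaging, there are solutions $\hat u^\nu$ for $h$ such that $\hat u^\nu-u^\nu\to0$ boundedly.*

**Proof.** We use induction on the number of reductions, for all systems at once. Choose $\kappa$ with $|h^\nu|\le\kappa$ for all $\nu$.

If all fields are trivial, the vectors $a^\nu=\min\{\sum_jM_ju_j^\nu,\kappa\}$ are constant and satisfy $h^\nu\le a^\nu\le\kappa$. A subsequence converges to some $a\ge h$. The system with right side $a$ is solvable by (2.1), and (2.2) supplies $\hat u^\nu$.

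Otherwise let the first reduction replace $\mathcal H_j$ by $\mathcal W$. Write the left side of (3.1) as $M_ju_j+y(u)+z(u)$, where $y$ collects the other terms whose fields lie in $\mathcal H_j$. Then $z(u)$ is $\mathcal K$-measurable. Applying (ii) to each component, choose $m^\nu\in L^\infty(\mathcal W)$ with

$$-\kappa-M_ju_j^\nu-y(u^\nu)\le m^\nu\le z(u^\nu).$$

Set

$$a^\nu=\min\{M_ju_j^\nu+y(u^\nu)+m^\nu,\ \kappa\},\qquad b^\nu=\min\{z(u^\nu)-m^\nu,\ 2\kappa\}.$$

The components of $a^\nu$ lie in $[-\kappa,\kappa]$ and those of $b^\nu$ in $[0,2\kappa]$. We have

$$M_ju_j^\nu+y(u^\nu)+m^\nu\ge a^\nu,\qquad z(u^\nu)-m^\nu\ge b^\nu,\qquad a^\nu+b^\nu\ge h^\nu. \tag{3.2}$$

The last inequality is (3.1) in components where neither truncation acts, and in the others the sum is at least $\kappa$. Average so that $a^\nu\to a$ and $b^\nu\to b$ boundedly. Then (3.2) persists, $a$ is $\mathcal H_j$-measurable, and $a+b\ge h$.

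Let $R$ correspond to $M_j$ in (2.1). We obtain

$$R\,(y(u^\nu)+m^\nu)\ge Ra^\nu,\qquad z(u^\nu)-m^\nu\ge b^\nu.$$

This is a system of type (3.1) over the reduced list, with $m$ in place of $u_j$. By induction and a further averaging, it has solutions $\hat m^\nu$, $(\hat u_i^\nu)_{i\ne j}$ for the right side $(Ra,b)$, with differences tending boundedly to zero. By (2.1), the system

$$M_jx\ge a-y(\hat u^\nu)-\hat m^\nu$$

is solvable almost surely, and its right side is $\mathcal H_j$-measurable. Let $\hat u_j^\nu$ be its solution nearest to $u_j^\nu$. By (2.2) and (3.2), $\hat u_j^\nu-u_j^\nu\to0$ boundedly. Finally, $\sum_iM_i\hat u_i^\nu\ge a+b\ge h$. □

We turn to systems with conditional expectations,

$$\sum_{j=0}^N M_{ij}E^{\mathcal H_i}u_j\ge h_i\quad(i=0,\dots,N),\qquad u_j\in L^\infty(\mathcal H_j), \tag{3.3}$$

where the $M_{ij}$ are constant, $h_i\in L^\infty(\mathcal H_i)$, and empty blocks are allowed. Call $(\mathcal H_0,\dots,\mathcal H_N)$ *tree-ordered* if $\mathcal H_0$ is trivial and each $j\ge1$ has a parent $j'<j$ with $\mathcal H_{j'}\subset\mathcal H_j$ and

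$$E^{\mathcal H_i}E^{\mathcal H_j}=E^{\mathcal H_i}E^{\mathcal H_{j'}}\qquad\text{for all }i<j. \tag{3.4}$$

Taking adjoints in $L^2$ gives also $E^{\mathcal H_j}E^{\mathcal H_i}=E^{\mathcal H_{j'}}E^{\mathcal H_i}$.

Eliminating $u_N$ directly from (3.3) would produce nonpolyhedral constraints. We therefore split off a bounded part and eliminate only the homogeneous remainder.

**Proposition 3.2.** *Given $M$ and $\kappa>0$, there are bounded continuous functions $\bar x=\bar x(x)$ and $\bar y=\bar y(x,y,h)$, the latter defined for $x+My\ge h$ and $|h|\le\kappa$, such that*

$$\bar x+M\bar y\ge h,\qquad (x-\bar x)+M(y-\bar y)\ge0.$$

**Proof.** Let $\Lambda$ be a finite set of unit vectors consisting of generators for the intersections of $\ker M^*$ with the orthants. Let $\bar x$ be the least-norm solution of

$$\lambda\cdot\bar x\ge\min\{\kappa,\lambda\cdot x\}\qquad(\lambda\in\Lambda).$$

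The point $x$ is a solution, and the origin violates each inequality by at most $\kappa$. Thus $\bar x$ is bounded, by (2.2).

Put $l=h-\bar x$ and $m=x+My-\bar x$, so that $l\le m$. We need $M\bar y\in[l,m]$. By separation, this box meets the range of $M$ if

$$\min_{t\in[l,m]}\lambda\cdot t\le0\qquad\text{for all }\lambda\in\ker M^*.$$

The left side is linear in $\lambda$ on each orthant, so it suffices to test $\lambda\in\Lambda$. There it is at most

$$\min\{\lambda\cdot l,\lambda\cdot m\}\le\min\{\kappa,\lambda\cdot x\}-\lambda\cdot\bar x\le0.$$

Take the least-norm $\bar y$. The violations at the origin are $l^+$ and $(-m)^+\le(-l)^+$, so $\bar y$ is bounded by (2.2). □

**Proposition 3.3.** *Let $\mathcal W\subset\mathcal G$. Suppose $d,\hat d,\hat z\in L^\infty(\mathcal W)$ and $e\in L^\infty(\mathcal G)$ satisfy $d+Me\ge0$ and $\hat d+M\hat z\ge0$. Then there is $\hat e\in L^\infty(\mathcal G)$, lying coordinatewise between $e$ and $\hat z$, such that*

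$$\hat d+M\hat e\ge0,\qquad E^{\mathcal W}\hat e=\hat z,\qquad E|\hat e-e|\le\mathrm{const}\,E\delta,$$

*where $\delta=|\hat d-d|+|\hat z-E^{\mathcal W}e|$ and the constant depends only on $M$.*

**Proof.** Define the linear map $\Gamma(d,e)=(d,e,d+Me)$. Choose finitely many generators for the inverse image under $\Gamma$ of each orthant, and list them all as $a_i=(a_i',a_i'')$. Write

$$Y:=(\hat d-d,\hat z-e)=\sum_i\lambda_ia_i,\qquad 0\le\lambda_i\in L^\infty(\mathcal G),$$

using at each $\omega$ only the generators of the first cone containing $Y(\omega)$, with least-norm coefficients. No cancellation occurs in any coordinate of $\sum_i\lambda_i\Gamma a_i$. In particular $\lambda_i|a_i'|\le|\hat d-d|$.

Put $I_0=\{i\mid a_i'=0\}$, $Y^1=\sum_{i\notin I_0}\lambda_ia_i$ and $k=E^{\mathcal W}(Y-Y^1)$. Then $|Y^1|+|k|\le\text{const}\,\delta$. With $\bar\lambda_i=E^{\mathcal W}\lambda_i$, consider the system

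$$0\le\mu_i\le\bar\lambda_i\quad(i\in I_0),\qquad \sum_{i\in I_0}\mu_ia_i=k.$$

It has the solution $\bar\lambda$. Its least-norm solution $\mu$ is $\mathcal W$-measurable, and $|\mu|\le\text{const}\,|k|$ by (2.2). Define, with $0/0=0$,

$$Y'=Y^1+\sum_{i\in I_0}(\mu_i/\bar\lambda_i)\lambda_ia_i.$$

Then $E^{\mathcal W}Y'=E^{\mathcal W}Y$ and $E^{\mathcal W}|Y'|\le\text{const}\,\delta$. The first block of $Y'$ is $\hat d-d$, so we may define $\hat e$ by $(\hat d,\hat e)=(d,e)+Y'$. The coefficients of $Y'$ lie between $0$ and those of $Y$. Hence $\Gamma(\hat d,\hat e)$ lies coordinatewise between $\Gamma(d,e)$ and $\Gamma(\hat d,\hat z)$, which gives the remaining assertions. □

**Theorem 3.4.** *For a tree-ordered list, the solution set of (3.3) is a repairable multifunction of $h$.*

**Proof.** Let $u^\nu$ be solutions for $h^\nu$, where $h^\nu\to h$ boundedly. Call a coordinate *marked* if it is $L^2$-bounded along this sequence. We use induction on $N$. The case $N=0$ follows from (2.1) and (2.2).

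For $N\ge1$, let $\mathcal W$ be the parent field of $\mathcal H_N$, and put

$$M=M_{NN},\qquad y^\nu=u_N^\nu,\qquad x^\nu=\sum_{j<N}M_{Nj}E^{\mathcal W}u_j^\nu.$$

By the adjoint form of (3.4), the last block of constraints is $x^\nu+My^\nu\ge h_N^\nu$. Proposition 3.2 gives $x^\nu=\bar x^\nu+d^\nu$ and $y^\nu=\bar y^\nu+e^\nu$, with $\bar x^\nu,\bar y^\nu$ uniformly bounded and

$$\bar x^\nu+M\bar y^\nu\ge h_N^\nu,\qquad d^\nu+Me^\nu\ge0.$$

Since $\bar x^\nu$ depends on $x^\nu$ alone, both $\bar x^\nu$ and $d^\nu$ are $\mathcal W$-measurable. Average so that $\bar x^\nu\to\bar x$ and $\bar y^\nu\to\bar y$ boundedly and the marked coordinates of $e^\nu$ converge in $L^2$. Then $\bar x+M\bar y\ge h_N$.

With $z^\nu=E^{\mathcal W}e^\nu$, we have by (3.4)

$$
\begin{aligned}
\sum_{j<N}M_{ij}E^{\mathcal H_i}u_j^\nu+M_{iN}E^{\mathcal H_i}z^\nu&\ge h_i^\nu-M_{iN}E^{\mathcal H_i}\bar y^\nu\qquad(i<N),\\
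\sum_{j<N}M_{Nj}E^{\mathcal W}u_j^\nu-d^\nu&=\bar x^\nu,\\
d^\nu+Mz^\nu&\ge0.
\end{aligned}\tag{3.5}
$$

This is a system of type (3.3) over $(\mathcal H_0,\dots,\mathcal H_{N-1})$, with $d$ and $z$ as additional $\mathcal W$-measurable unknowns. Its right sides converge boundedly. After further averaging, induction gives repairs $(\hat u_j^\nu)_{j<N}$, $\hat d^\nu$, $\hat z^\nu$.

Obtain $\hat e^\nu$ from Proposition 3.3 and put $\hat u_N^\nu=\bar y+\hat e^\nu$. The limiting form of (3.5), together with $E^{\mathcal W}\hat e^\nu=\hat z^\nu$, gives the blocks $i<N$ of (3.3). The last block holds because $(\bar x+M\bar y)+(\hat d^\nu+M\hat e^\nu)\ge h_N$.

Proposition 3.3 gives $\hat e^\nu-e^\nu\to0$ in $L^1$. In a marked coordinate $k$, the sequences $e_k^\nu$ and $z_k^\nu$ converge in $L^2$, and by induction so does $\hat z_k^\nu$. Since $|\hat e_k^\nu-e_k^\nu|\le|\hat z_k^\nu-e_k^\nu|$, the squares of the left sides are uniformly integrable. Thus $\hat e_k^\nu-e_k^\nu\to0$ in $L^2$. Adding $\bar y-\bar y^\nu$ gives the same conclusions for $\hat u_N^\nu-u_N^\nu$. □

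Both conditions on fields can be read from the pattern of observations. Let $\xi_i$, $i\in I$, be finitely many random elements, called *sources*, and let $\mathcal F_S$ be the field generated by $(\xi_i)_{i\in S}$. A *pattern* is a family $\mathfrak S$ of subsets of $I$. The *trace* of $S$ on $J\subset I$ is $S\cap J$.

The pattern is *β-acyclic*, or totally balanced, if there is no set $J=\{i_0,\dots,i_{k-1}\}$ of $k\ge3$ indices on which all of $\{i_0,i_1\},\dots,\{i_{k-1},i_0\}$ occur as traces. It is *hierarchical* if there is no pair $J=\{i,j\}$ on which $\{i\}$, $\{j\}$ and $\{i,j\}$ all occur as traces. Hierarchical patterns are β-acyclic. So is every family of intervals of integers, as one sees by considering the smallest index in a putative cycle.

**Proposition 3.5.** *(a) If $\mathfrak S$ is β-acyclic and the joint law of the sources is equivalent to a product probability, then every list drawn from $\{\mathcal F_S\mid S\in\mathfrak S\}$ is reducible.*

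*(b) If $\mathfrak S$ is hierarchical and the sources are independent, then these fields all occur in one tree-ordered list.*

**Proof.** (a) Reducibility depends only on null sets, so we may assume independence. By the theorem of Brouwer and Kolen [17], a β-acyclic pattern with nonempty union has an index $i$ in that union such that the members containing $i$ form a chain under inclusion. Apply this to the sets in the list, and let $S$ be the largest one containing $i$. Take $\mathcal K=\mathcal F_{I\setminus\{i\}}$ and $\mathcal W=\mathcal F_{S\setminus\{i\}}$. Then (i) holds for the entry $\mathcal F_S$.

For (ii), put

$$m=\sup_{n\ge1}\ n^{-1}\log E^{\mathcal W}e^{na}.$$

Independence gives $E^{\mathcal W}e^{na}=E^{\mathcal K}e^{na}\le e^{nb}$, so $m\le b$. Also $Ee^{n(a-m)}\le1$ for all $n$, so $a\le m$.

Repeating this reduction deletes $i$ from every entry. The resulting pattern is still β-acyclic, and we continue until no index remains.

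(b) Enlarge $\mathfrak S$ by the empty set and all intersections of members. Within any member of the enlarged family, the members form a chain. Indeed, suppose two were incomparable, with $i$ only in the first and $j$ only in the second. Then the original pattern would have the traces $\{i\}$, $\{j\}$ and $\{i,j\}$.

Order the enlarged family by cardinality, and take as parent of $S\ne\emptyset$ the largest member $S'$ properly contained in it. For an earlier member $S''$, the intersection $S''\cap S$ is a proper subset of $S$ and so equals $S''\cap S'$. Independence gives $E^{\mathcal F_{S''}}E^{\mathcal F_S}=E^{\mathcal F_{S''\cap S}}$, and (3.4) follows. □

## 4. Stochastic Control Model.

Let $\mathcal G_0,\dots,\mathcal G_{T+1}$ be fields. The primal and dual dynamics are those of [1]:

$$
\begin{aligned}
x_0&=B_0u_0+b_0,& x_\tau&=A_\tau x_{\tau-1}+B_\tau u_\tau+b_\tau,\\
y_{T+1}&=C_{T+1}^*v_{T+1}+c_{T+1},\quad& y_\tau&=A_\tau^*y_{\tau+1}+C_\tau^*v_\tau+c_\tau,
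\end{aligned}
$$

for $\tau=1,\dots,T$. The control sets

$$U_\tau=\{u\mid F_\tau u\ge\eta_\tau\},\qquad V_\tau=\{v\mid G_\tau v\ge\gamma_\tau\}$$

are almost surely nonempty. *All data are essentially bounded.* The elements $p_\tau,P_\tau,q_\tau,D_\tau,\eta_\tau,\gamma_\tau$ are $\mathcal G_\tau$-measurable, and $F_\tau,G_\tau,Q_\tau$ are constant. The matrices $P_\tau$ and $Q_\tau$ are symmetric and positive semidefinite.

Let $\mathcal U$ consist of the $u=(u_0,\dots,u_T)$ with $u_\tau\in L^\infty(\mathcal G_\tau)$ and $u_\tau\in U_\tau$. Let $\mathcal V$ consist of the $v=(v_1,\dots,v_{T+1})$ with $v_\tau\in L^1(\mathcal G_\tau)$ and $v_\tau\in V_\tau$. By (2.2), both sets contain bounded elements. Omitting the $D$ terms at times $0$ and $T+1$, define

$$r_\tau(u)=q_\tau-E^{\mathcal G_\tau}\{C_\tau x_{\tau-1}\}-D_\tau u_\tau,\qquad s_\tau(v)=E^{\mathcal G_\tau}\{B_\tau^*y_{\tau+1}\}+D_\tau^*v_\tau-p_\tau,$$

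$$f_0(u)=\sum_{\tau=0}^TE\{p_\tau\cdot u_\tau+\tfrac12u_\tau\cdot P_\tau u_\tau-c_{\tau+1}\cdot x_\tau\},$$

$$g_0(v)=\sum_{\tau=1}^{T+1}E\{q_\tau\cdot v_\tau-\tfrac12v_\tau\cdot Q_\tau v_\tau-b_{\tau-1}\cdot y_\tau\}.$$

The two problems are

$$(\mathcal P)\qquad\text{minimize } f(u)=f_0(u)+\sum_{\tau=1}^{T+1}E\rho_{V_\tau,Q_\tau}(r_\tau(u))\ \text{ over }u\in\mathcal U,$$

$$(\mathcal Q)\qquad\text{maximize } g(v)=g_0(v)-\sum_{\tau=0}^{T}E\rho_{U_\tau,P_\tau}(s_\tau(v))\ \text{ over }v\in\mathcal V.$$

Each $\rho$ term has an integrable minorant, so $f>-\infty$ and $g<\infty$. A control is *feasible* if its objective value is finite. We set $g=-\infty$ outside $\mathcal V$. For $\zeta_\tau\in L^\infty(\mathcal G_\tau)$, let $\varphi(\zeta)$ be the optimal value of $(\mathcal P)$ with $q_\tau+\zeta_\tau$ in place of $q_\tau$.

**Proposition 4.1.** *One has $\varphi^*=-g$. Consequently $\sup(\mathcal Q)=\varphi^{**}(0)\le\varphi(0)=\inf(\mathcal P)$.*

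**Proof.** Summation by parts [1, Proposition 3.1] gives, along each path,

$$\sum_{\tau=0}^Ty_{\tau+1}\cdot(B_\tau u_\tau+b_\tau)=\sum_{\tau=1}^{T+1}x_{\tau-1}\cdot(C_\tau^*v_\tau+c_\tau).$$

The Lagrangian therefore has the two expressions

$$
\begin{aligned}
\mathcal J(u,v)&=f_0(u)+\sum_\tau E\{r_\tau(u)\cdot v_\tau-\tfrac12v_\tau\cdot Q_\tau v_\tau\}\\
&=g_0(v)-\sum_\tau E\{s_\tau(v)\cdot u_\tau-\tfrac12u_\tau\cdot P_\tau u_\tau\}.
\end{aligned}\tag{4.1}
$$

We use the interchange rule [18, Theorem 14.60]: for a $\mathcal G$-measurable normal integrand $\psi$, the infimum of $E\psi(w)$ over $w\in L^\infty(\mathcal G)$ equals $E\inf\psi$, provided the former is less than $\infty$. Applied to the second expression, it gives $\inf_{u\in\mathcal U}\mathcal J(u,v)=g(v)$. It also shows that

$$\sup_{r\in L^\infty(\mathcal G_\tau)}E\{r\cdot v_\tau-\rho_{V_\tau,Q_\tau}(r)\}$$

equals $\frac12E\{v_\tau\cdot Q_\tau v_\tau\}$ if $v_\tau\in V_\tau$ almost surely, and $\infty$ otherwise. Substitute $r=r_\tau(u)+\zeta_\tau$ in the definition of $\varphi^*$. This yields $\varphi^*(v)=-\inf_u\mathcal J(u,v)$ on $\mathcal V$, and $\varphi^*(v)=\infty$ elsewhere. □

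To state the hypotheses on the matrices, solve the dynamics:

$$r_\tau(u)=r_\tau(0)-\sum_{\sigma\le\min\{\tau,T\}}E^{\mathcal G_\tau}\{K_{\tau\sigma}u_\sigma\},$$

where $K_{\tau\tau}=D_\tau$ and $K_{\tau\sigma}=C_\tau A_{\tau-1}\cdots A_{\sigma+1}B_\sigma$ for $\sigma<\tau$. By Proposition 2.1, the constraint implicit in the $\rho$ term at time $\tau$ is $H_\tau r_\tau(u)\le0$, with $H_\tau$ constant.

The problem has *pathwise constraints* if each $H_\tau K_{\tau\sigma}$ is constant and vanishes unless $\mathcal G_\sigma\subset\mathcal G_\tau$. Finite penalties have $H_\tau=0$, so their arguments may contain arbitrary conditional expectations and random coefficients. Taking $\mathcal G_{T+1}=\mathcal F$ and storing the controls in the state permits any almost sure linear constraints with constant coefficients on the whole control sequence.

The problem has *constant matrices* if $A_\tau,B_\tau,C_\tau,D_\tau,P_\tau$ are constant. In that case the constraints may involve conditional expectations.

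**Theorem 4.2.** *Assume one of the following.*

*(a) The problem has pathwise constraints, and $(\mathcal G_0,\dots,\mathcal G_T)$ is reducible.*

*(b) The problem has constant matrices, and $\mathcal G_0,\dots,\mathcal G_{T+1}$ are drawn from a tree-ordered list, in any order and with repetitions allowed.*

*Then $\inf(\mathcal P)=\sup(\mathcal Q)$ unless both problems are infeasible. In particular, the values are finite and equal whenever one of them is finite or both problems are feasible.*

**Proof.** Let $\mathcal S(\zeta)$ be the set of $X=(u,u',w,z)$, with time $\tau$ components in $L^\infty(\mathcal G_\tau)$, such that

$$
\begin{aligned}
&F_\tau u_\tau\ge\eta_\tau,\qquad u_\tau'=P_\tau^{1/2}u_\tau&&(0\le\tau\le T),\\
&z_\tau\ge0,\qquad Q_\tau^{1/2}w_\tau-G_\tau^*z_\tau=r_\tau(u)+\zeta_\tau\quad&&(1\le\tau\le T+1).
\end{aligned}\tag{4.2}
$$

By Proposition 2.1, $\varphi(\zeta)$ is the infimum over $\mathcal S(\zeta)$ of

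$$\Phi(X)=\sum_{\tau=0}^TE\{p_\tau\cdot u_\tau-c_{\tau+1}\cdot x_\tau+\tfrac12|u_\tau'|^2\}+\sum_{\tau=1}^{T+1}E\{\tfrac12|w_\tau|^2-\gamma_\tau\cdot z_\tau\}.$$

Since the data are bounded, $\Phi$ has the form required in Theorem 2.2.

We verify that $\mathcal S$ is repairable. In case (b), group the unknowns and rows of (4.2) according to their fields. The result is a system of type (3.3), and Theorem 3.4 applies.

In case (a), let $X^\nu\in\mathcal S(\zeta^\nu)$ with $\zeta^\nu\to\zeta$ boundedly. Then

$$F_\tau u_\tau^\nu\ge\eta_\tau,\qquad \sum_\sigma H_\tau K_{\tau\sigma}u_\sigma^\nu\ge H_\tau(r_\tau(0)+\zeta_\tau^\nu),$$

which is a system of type (3.1). After averaging, Theorem 3.1 gives solutions $\hat u^\nu$ for $\zeta$ with $\hat u^\nu-u^\nu\to0$ boundedly. The vector $\hat r_\tau^\nu=r_\tau(\hat u^\nu)+\zeta_\tau$ satisfies $H_\tau\hat r_\tau^\nu\le0$, and its difference from $r_\tau(u^\nu)+\zeta_\tau^\nu$ tends boundedly to zero. The second line of (4.2) is thus solvable with right side $\hat r_\tau^\nu$. Take its solution nearest to $(w_\tau^\nu,z_\tau^\nu)$, and define the $u'$ components by the first line. By (2.2), all differences tend boundedly to zero, so $\mathcal S$ is repairable.

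If $\varphi(0)=-\infty$, Proposition 4.1 gives the conclusion. If $\varphi(0)$ is finite, Theorem 2.2 gives it. Finally, if $(\mathcal Q)$ is feasible, then $\varphi>-\infty$ everywhere by Proposition 4.1, while $\varphi(-r(u))<\infty$ for any $u\in\mathcal U$. Theorem 2.2 applies again. □

Case (b) covers fields taken from any one filtration in an arbitrary order, with no independence assumption. An unrestricted finite information structure can be added in either case.

**Corollary 4.3.** *Let $\Omega=\Omega_0\times\Omega'$ carry a product probability, with $\Omega_0$ finite. Let $\mathcal G_\tau=\mathcal E_\tau\otimes\mathcal G_\tau'$, where the fields $\mathcal E_\tau$ on $\Omega_0$ are arbitrary. Theorem 4.2 remains true when all conditions on fields are imposed on the $\mathcal G_\tau'$ alone, and matrices previously required to be constant may depend on $\omega_0\in\Omega_0$, with $F_\tau,G_\tau,Q_\tau$ being $\mathcal E_\tau$-measurable.*

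**Proof.** Discard the null points of $\Omega_0$. Apply Proposition 2.1 on each atom of $\mathcal E_\tau$, and identify a $\mathcal G_\tau$-measurable vector with the finite list of its $\mathcal G_\tau'$-measurable values on those atoms. If $M$ depends only on $\omega_0$, each entry of $E^{\mathcal G_\tau}\{Mu_\sigma\}$ is a combination, with constant coefficients, of the $\mathcal G_\tau'$-conditional expectations of the entries of $u_\sigma$. The systems in the preceding proof thus become systems (3.1) or (3.3) on $\Omega'$. The rest is unchanged. □

When $\Omega'$ is a point, the hypotheses impose no restriction, and we recover the equality of values in [1, Theorem 4.2].

Attainment can fail even when (a) and (b) both hold. Let $\xi$ be uniform on $[0,1]$. The infimum of $E\{\xi u\}+|1-Eu|$ over bounded $u(\xi)\ge0$ is $0$ and is not attained. The problem of minimizing a constant $u$ subject to $u\ge\xi$ has as its dual the maximization of $E\{\xi v\}$ over $v\ge0$ with $Ev=1$, which has no solution.

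The decomposition in [1, Theorem 4.4] therefore takes a limiting form. Given $u$ and $v$, put

$$\bar p_\tau=p_\tau-E^{\mathcal G_\tau}\{B_\tau^*y_{\tau+1}\},\qquad\bar q_\tau=q_\tau-E^{\mathcal G_\tau}\{C_\tau x_{\tau-1}\}.$$

The gap between the finite-dimensional primal and dual subproblems at time $\tau$ is the random variable

$$
\begin{aligned}
\varepsilon_\tau(u,v)={}&\big[\bar p_\tau\cdot u_\tau+\tfrac12u_\tau\cdot P_\tau u_\tau+\rho_{V_\tau,Q_\tau}(\bar q_\tau-D_\tau u_\tau)\big]\\
&-\big[\bar q_\tau\cdot v_\tau-\tfrac12v_\tau\cdot Q_\tau v_\tau-\rho_{U_\tau,P_\tau}(D_\tau^*v_\tau-\bar p_\tau)\big],
\end{aligned}
$$

with undefined terms omitted at times $0$ and $T+1$.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.2 or Corollary 4.3, a feasible $\bar u$ is optimal if and only if there are feasible $v^\nu$ with $\varepsilon_\tau(\bar u,v^\nu)\to0$ in $L^1$ for every $\tau$. Likewise, a feasible $\bar v$ is optimal if and only if there are feasible $u^\nu$ with $\varepsilon_\tau(u^\nu,\bar v)\to0$ in $L^1$ for every $\tau$.*

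**Proof.** Rearranging gives

$$\varepsilon_\tau=\big[\rho_{V_\tau,Q_\tau}(r_\tau)-r_\tau\cdot v_\tau+\tfrac12v_\tau\cdot Q_\tau v_\tau\big]+\big[\rho_{U_\tau,P_\tau}(s_\tau)-s_\tau\cdot u_\tau+\tfrac12u_\tau\cdot P_\tau u_\tau\big].$$

Both brackets are nonnegative. By (4.1), $f(u)-g(v)=\sum_\tau E\varepsilon_\tau(u,v)$ for feasible pairs. The assertions now follow from the equality of optimal values. □

## 5. Exactness of the Conditions.

A *problem over* a pattern $\mathfrak S$ is a problem of §4 in which each $\mathcal G_\tau$ equals $\mathcal F_S$ for some $S\in\mathfrak S$. The sources are independent, and their distributions and the horizon are arbitrary.

**Theorem 5.1.** *(a) Let $\mathfrak S$ contain $\emptyset$ and $I$. The conclusion of Theorem 4.2 holds for all problems over $\mathfrak S$ with pathwise constraints if and only if $\mathfrak S$ is β-acyclic.*

*(b) For any $\mathfrak S$, it holds for all problems over $\mathfrak S$ with constant matrices if and only if $\mathfrak S$ is hierarchical.*

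*When either condition fails, the corresponding class contains a pair of problems that both have optimal solutions and whose values differ by $1$.*

Adjoining $\emptyset$ and $I$ to a pattern does not affect β-acyclicity.

**Proof.** Sufficiency follows from Proposition 3.5 and Theorem 4.2. In each counterexample, the sources outside the offending set $J$ are constant.

(a) Label the sources on a cycle $\xi_0,\dots,\xi_{k-1}$, with indices modulo $k$, and make them uniform on $[-2,2]$. The orthogonal map $W\xi=(\xi_1,\dots,\xi_{k-1},-\xi_0)$ has the $k$th roots of $-1$ as its eigenvalues. Hence

$$\Psi(\xi)=\cos(\pi/k)\,|\xi|^2-\xi\cdot W\xi$$

is nonnegative and vanishes exactly on the plane of vectors

$$X_j=Z_1\cos(j\pi/k)+Z_2\sin(j\pi/k),\qquad j=0,\dots,k-1.$$

Since $k\ge3$, we have $\Psi(\xi)>0$ almost surely. Note that $\Psi$ is a sum of functions of the pairs $(\xi_j,\xi_{j+1})$.

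On an auxiliary space, let $Z$ be uniform on the unit disk. Each pair $(X_j,X_{j+1})$ is an invertible linear image of $Z$ with values in $[-1,1]^2$. It therefore has a bounded density $\delta_j$ relative to the law of $(\xi_j,\xi_{j+1})$. For scalar controls $u_j(\xi_j,\xi_{j+1})$, consider the problem

$$\text{minimize }\Big(1+\sum_jE\{\delta_ju_j\}\Big)^+\quad\text{subject to }\sum_ju_j\ge0.$$

This is a problem over $\mathfrak S$ with pathwise constraints. The state accumulates $\sum u_j$ and $\sum\delta_ju_j$. The constraint is imposed at time $T=k$, with field $\mathcal F_I$, $U_T=\{0\}$ and $V_T=\mathbb R_+$. The penalty is charged at time $T+1$, with the trivial field and $V_{T+1}=[0,1]$. All $P_\tau$ and $Q_\tau$ vanish.

Let $u$ be feasible. Add to $X$ an independent vector uniform on $[-\epsilon,\epsilon]^k$, with $0<\epsilon<1$. The resulting law is absolutely continuous on the cube, so $\sum_ju_j$ has nonnegative integral against it. Its pair densities tend to the $\delta_j$ in $L^1$ as $\epsilon\to0$. Hence $\sum_jE\{\delta_ju_j\}\ge0$. The primal value is thus $1$, attained at $u=0$.

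The dual maximizes $t\in[0,1]$ subject to

$$0\le v\in L^1,\qquad E\{v\mid\xi_j,\xi_{j+1}\}=t\delta_j\quad\text{for all }j.$$

These equations give $E\{v\Psi(\xi)\}=tE\Psi(X)=0$. Therefore $v=0$ and $t=0$, and the dual value is $0$.

(b) The pattern supplies the fields generated by $\xi$, by $\xi'$, and by both, for two independent sources. Give each the distribution $\mathbb P\{\xi=n\}=2^{-n}$, $n\ge1$. At times $0,\dots,4$ use the fields generated respectively by $\xi$, $\xi'$, $(\xi,\xi')$, $\xi$, $\xi'$.

The controls are $u_0=(a,t)$ with $0\le t\le1$, then $u_1=(a',t')$, $u_2=(s,s')\ge0$ and $u_3=0$. The state stores them all. Minimize $-Et$ subject to

$$t=t',\qquad s\ge a'-a+t,\qquad s'\ge a-a'+t$$

at time $2$, and

$$E\{s\mid\xi\}\le4\cdot2^{-\xi},\qquad E\{s'\mid\xi'\}\le4\cdot2^{-\xi'} \tag{5.1}$$

at times $3$ and $4$. All matrices are constant, and $u=0$ is feasible.

For any feasible control, independence makes $t=t'$ constant. For all $m$ and $n$,

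$$2^{-m}\big(a'(m)-a(n)+t\big)\le4\cdot2^{-n}.$$

Letting $n\to\infty$ and then taking the supremum over $m$ gives $\sup a'+t\le\sup a$. Symmetrically, $\sup a+t\le\sup a'$. Since the controls are bounded, $t=0$, and the primal value is $0$.

Now take $t=t'=1$, $a=\min\{\xi,N\}$, $a'=\min\{\xi',N\}$, $s=(a'-a+1)^+$ and $s'=(a-a'+1)^+$. Because

$$\sum_{m\ge n}(m-n+1)2^{-m}=4\cdot2^{-n},$$

these controls violate only (5.1), and by at most $4\cdot2^{-N}$. Thus $\varphi(\zeta^N)\le-1$ for perturbations with $\|\zeta^N\|_\infty\to0$. Proposition 4.1 gives $g(v)\le\varphi(\zeta^N)-E\{\zeta^N\cdot v\}$, so $g(v)\le-1$ for every $v$. Since $g(0)=-1$, the dual value is $-1$ and is attained. □

The restriction on the constraint matrices cannot simply be dropped either. Maximize a constant $t\in[0,1]$ subject to $\xi u(\xi)\ge t$, with $\xi$ uniform on $[0,1]$. Boundedness of $u$ forces $t=0$. But $u=N$, $t=1$ has violation $(1-N\xi)^+$, which tends boundedly to zero, so the argument just given produces a gap of $1$. This example and Theorem 5.1 concern the pairing of $L^\infty$ with $L^1$. No classification is claimed for other spaces of controls.
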